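# Tight Gradient Complexity of Restart FISTA with a Limited Number of Period Decreases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart schemes for FISTA typically adapt by lengthening the restart period, and stop when the composite gradient mapping has norm at most $\epsilon$. Under quadratic functional growth with parameter $\mu$, Alamo, Krupa and Limon give a bound of order $\mu^{-1/2}\ln(1+\rho)$ on the number of iterations, where $\rho\ge1$ is the initial optimality gap divided by $\epsilon^2$. We study how far this bound can be improved by choosing the restart times, for FISTA with a fixed step restarted from its last iterate, and for $\mu\le1/2$. The answer depends on the number $d$ of times that the period may decrease. Let $p_d=2-3^{-d}/2$. For $\rho\le\mu^{-p_d/2}$, the worst case number of iterations is $\Theta(\rho^{1/p_d})$, with absolute constants. The lower bound comes from one smooth function that is hard for all these schedules at once. The upper bound is attained by a deterministic scheme that knows neither $\mu$ nor the optimal value. For $\rho\ge1/\mu$, we show that $\Omega(3^{-d}\mu^{-1/2}\ln\rho)$ iterations are needed, so no fixed $d$ improves the order of the known bound in this range. To guarantee the optimal order $\mu^{-1/2}\ln(1+\sqrt{\mu\rho})$ for all $\rho\ge1$, it is necessary and sufficient to allow $\log_3\ln(1/\mu)\pm O(1)$ decreases.

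**Keywords:** Restart FISTA, lower complexity bounds, composite gradient mapping, quadratic functional growth condition.

## I. Introduction

The fast gradient method [2] and its composite versions, among them FISTA [3], [4], reduce the optimality gap of a convex problem at the rate $O(1/k^2)$. In practice their momentum is reset from time to time [5]. If the objective has quadratic functional growth with parameter $\mu$, a reset about every $2e/\sqrt\mu$ iterations gives linear convergence [6].

Since $\mu$ is rarely known, several schemes search for a suitable period by starting with a short one and increasing it [1], [7]–[10]. For the scheme of Alamo, Krupa and Limon [1], the stated number of iterations needed to bring the composite gradient mapping below $\epsilon$ is

$$\frac{16}{\sqrt\mu}\left\lceil\ln\left(1+\frac{2\Delta}{\epsilon^2}\right)\right\rceil,\tag{1}$$

where $\Delta$ is the initial optimality gap.

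Methods designed for this stopping criterion can do better. OGM-G [11], FISTA-G [12] and the method of [10] need $O(\sqrt{\Delta}/\epsilon)$ iterations without any growth condition. They use different momentum coefficients. Accumulative regularization [13] removes a logarithm of the condition number in the strongly convex case. It uses accelerated runs of decreasing length, each on a different regularized objective. The corresponding lower bounds [14], [15] apply to general first order methods, so they do not distinguish between restart schedules. Sharp gradient bounds for the method without restart, in terms of the initial distance, are given in [16].

In this paper we determine what can be gained by choosing only the restart times. The relevant quantity is the number $d$ of times that a run is shorter than the preceding one. Define

$$p_d\doteq2-\frac{1}{2\cdot3^{d}},\qquad\text{so that}\qquad p_0=\frac32,\quad p_1=\frac{11}{6},\quad p_2=\frac{35}{18}.\tag{2}$$

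Our main result is a lower bound. For each $N$, $d$ and $\mu\le1/2$, we construct a smooth convex function with growth parameter $\mu$ on which every schedule with at most $d$ decreases keeps the squared gradient norm above a constant times $e^{-8N\sqrt\mu}\Delta/N^{p_d}$ for $N$ steps. We also give a scheme with at most $d$ decreases that stops after $O(1+(\Delta/\epsilon^2)^{1/p_d})$ steps, so the exponents (2) are exact.

It follows that, for $\Delta/\epsilon^2\ge1/\mu$, the order of (1) cannot be improved with any fixed number of decreases. The optimal order is reached once about $\log_3\ln(1/\mu)$ decreases are allowed.

The lower bound concerns FISTA with a fixed metric, restarted from its last iterate with zero momentum, and tested at its own iterates. It is not a bound for all first order methods. The absolute constants are large, and we have not optimized them.

Section II states the problem and Section III defines the restart schemes. Section IV presents the lower bound and Section V the matching scheme. Section VI compares both with (1), and Section VII concludes. The proofs are in the Appendix.

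*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_R\doteq\sqrt{x^\top Rx}$ and $(a)_+\doteq\max\{a,0\}$. The indicator $I(\cdot)$ is $0$ when its argument holds and $\infty$ otherwise. For a proper closed convex function $F$, $\operatorname{prox}_F(y)$ is the minimizer of $F+\frac12\|\cdot-y\|^2$. Constants implied by $O$, $\Omega$ and $\Theta$ are absolute. In particular, they do not depend on $d$.

## II. Problem Formulation

As in [1], we consider

$$f^*=\min_{x\in\mathcal X}\ \Psi(x)+h(x),$$

and we set $f(x)\doteq\Psi(x)+h(x)+I(x\in\mathcal X)$.

**Assumption 1.** The function $\Psi$ and the set $\mathcal X$ are closed and convex, and the minimum is finite and attained. The function $h$ is convex and differentiable, and there is $R\succ0$ such that, for all $x$ and $y$,

$$h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|_R^2.\tag{3}$$

**Assumption 2 (Quadratic functional growth).** For all $x\in\mathcal X$, $f(x)-f^*\ge\frac\mu2\|x-\bar x\|_R^2$, where $\bar x$ is the minimizer closest to $x$ in the norm $\|\cdot\|_R$.

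**Definition 1 (Composite gradient mapping [4]).**

$$y^+\doteq\arg\min_{x\in\mathcal X}\ \Psi(x)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|_R^2,\qquad g(y)\doteq R(y-y^+).$$

The change of variables $x\mapsto R^{1/2}x$ preserves $\mu$ and turns the dual norm $\|g\|_{R^{-1}}$ used in [1] into the Euclidean norm. We therefore take $R=I$ from now on.

The next inequality is [1, Property 1] with one more term, which comes from the standard cocoercivity inequality.

**Property 1.** *Under Assumption 1, for all $y$ and $u$,*

$$f(u)\ge f(y^+)+\langle g(y),u-y\rangle+\tfrac12\|g(y)\|^2+\tfrac12\|g(y^+)\|^2.$$

*Proof.* See Appendix A.

Taking $u=y$ gives $\frac12\|g(y)\|^2\le f(y)-f(y^+)$.

## III. Restart FISTA Schemes

Let $t_0=t_1=t_2=1$, let $t_i=\frac12\big(1+\sqrt{1+4t_{i-1}^2}\big)$ for $i\ge3$, and let $\beta_i=(t_{i-1}-1)/t_i$. Algorithm 1 is the FISTA routine of [1], indexed so that its initial gradient step is step 1.

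> **Algorithm 1:** A run of FISTA
>
> **Require:** a point $r$ and a length $n\ge1$
>
> 1. Set $x_{-1}=x_0=r$.
> 2. For $i=1,\dots,n$, set $y_i=x_{i-1}+\beta_i(x_{i-1}-x_{i-2})$ and $x_i=y_i^+$.
>
> **Output:** $x_n$

For $i\ge1$ we have $i/2\le t_i\le i$ and $0\le t_i-t_{i-1}\le1$. Hence

$$\max\{0,\,1-4/i\}\le\beta_i\le1-1/i.\tag{4}$$

Under Assumptions 1 and 2, a run of length $n\ge2$ satisfies [1, Property 2(i)]

$$f(x_n)-f^*\le\frac{4}{\mu n^2}\,(f(x_1)-f^*).\tag{5}$$

**Definition 2.** A *schedule* is a sequence $n_1,n_2,\dots$ of run lengths, or periods. The first run starts at $r_0\in\operatorname{dom}f$, and each later run starts at the output of the preceding one. The *rank* of a step of run $q$ is the number of indices $j\le q-2$ with $n_{j+1}<n_j$. A *restart scheme* is any rule that assigns a schedule to a problem, an initial point and an accuracy $\epsilon$.

We write $\Delta\doteq f(r_0)-f^*$. The index $k$ numbers the steps consecutively across runs. The index $i$ of a step within its run is its *age*.

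The rank counts decreases among completed runs only, so interrupting the last run is not a decrease. With constant or non decreasing periods, all steps have rank $0$. This includes the scheme of [1] if its doubling step is written as $n_j=\max\{n_j,2n_{j-1}\}$, so that it never overwrites a larger count.

## IV. A Lower Bound for Restart FISTA

**Property 2.** *There is an absolute constant $C_0$ with the following property. For all integers $N\ge1$ and $d\ge0$, and all $\mu\in(0,1/2]$, there are a finite dimensional problem and an initial point with $\Delta>0$ such that:*

1. *There are no constraints, $\Psi=0$, and Assumptions 1 and 2 hold with $R=I$ and parameter $\mu$.*
2. *For every schedule, every step $k\le N$ of rank at most $d$ satisfies*

$$\min\{\|g(x_k)\|^2,\|g(y_k)\|^2\}\ge\frac{\Delta}{C_0\,e^{8N\sqrt\mu}\,N^{p_d}}.$$

*Proof.* See Appendices B, C and D.

The function does not depend on the schedule. The bound therefore applies to adaptive rules, randomized rules, and rules that know the function in advance. The proof uses only (4), so it also covers the original coefficients of [3].

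We describe the idea informally. Suppose the gradient must be kept above $1$. While the runs are shorter than some $\nu$, a linear function of unit slope does this and consumes a gap of $N\nu$. For longer runs we use *switches*.

A switch gathers kinetic energy of order $D$ along a gentle slope, and uses it to spin a particle against the rim of a disk. The particle stays on the rim until the momentum is reset. It then falls inwards and activates a dormant copy of the hard function for $d-1$, whose gap is $D$.

About $N/\nu$ switches are needed, and each consumes a gap of $DN/\nu$ while it waits. Balancing $N\nu$ against $DN^2/\nu^2$ gives $2-p_d=(2-p_{d-1})/3$.

## V. Restart FISTA with Decreasing Periods

In this section every run is interrupted, and the scheme stops, as soon as $\|g(x_i)\|\le\epsilon$. Each step then costs two evaluations of $g$ and one of $f$.

The scheme decides when to shorten the period by maintaining an affine minorant of $f$. Aggregated minorants are a classical tool [17], [19], and have recently served as certificates in parameter free methods [20]. For a run of length $n\ge8$, Property 1 provides the minorants

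$$\ell_i(u)\doteq f(x_i)+\langle g(y_i),u-y_i\rangle+\tfrac12\|g(y_i)\|^2+\tfrac12\|g(x_i)\|^2.$$

Let $A_1=0$ and $A_i=t_i^2$ for $i\ge2$, so that $A_i-A_{i-1}=t_i$. Define

$$\tau\doteq\frac1{A_n}\sum_{i=2}^nt_iA_{i-1},\qquad\bar\ell\doteq\frac1{A_n}\sum_{i=2}^nt_i\ell_i,\qquad\hat\ell\doteq\frac1{A_n\tau}\sum_{i=2}^nt_iA_{i-1}\ell_i.$$

Both $\bar\ell$ and $\hat\ell$ are convex combinations of the $\ell_i$. For an affine function $\ell\le f$ and $\lambda>0$, let

$$Q_\lambda(x,\ell)\doteq\frac{f(x)-\ell(x)}{\lambda}+\frac12\|\nabla\ell\|^2.$$

**Property 3.** *Under Assumption 1, consider a run of length $n\ge8$ with $\|g(x_i)\|\ge\epsilon$ for $i=1,\dots,n$. Then:*

1. *$n^2/16\le\tau\le n^2/2$.*
2. *$Q_{n^2}(x_1,\bar\ell)\le4(f(x_1)-f(x_n))/n^2$.*
3. *Let $\ell\le f$ be affine, $\lambda\ge n^2$, $x\in\{x_0,x_1\}$ and $Q_\lambda(x,\ell)\le\epsilon^2/8$. Then $\ell'\doteq(1-\tau/\lambda)\ell+(\tau/\lambda)\hat\ell$ satisfies*

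$$Q_{\lambda-\tau}(x_n,\ell')\le Q_\lambda(x,\ell)-\frac{n\epsilon^2}{48\lambda}.$$

*Proof.* See Appendix E.

We call $f(x_1)-f(x_n)$ the *gain* of a run. The run is *flat* if its gain is at most $n^2\epsilon^2/64$. Algorithm 2 starts from a flat run and shortens the period at most $d$ times.

> **Algorithm 2:** Shrinking phase
>
> **Require:** $d\ge0$, $\epsilon>0$, and a flat run of length $n\ge8$ that has just been completed
>
> 1. Set $N=n^{1/(p_d-1)}$. For $j=0,\dots,d$, set $m_j=\max\{8,\lceil4^{-j}N^{1-3^{j-d}/2}\rceil\}$ and $\lambda_j=2^{-j}Nm_j$.
> 2. Set $j=0$, $\lambda=n^2$ and $\ell=\bar\ell$.
> 3. Take $\tau$, $\hat\ell$ and the output $r$ from the last run. Set $\ell\leftarrow(1-\tau/\lambda)\ell+(\tau/\lambda)\hat\ell$, and then $\lambda\leftarrow\max\{\lambda-\tau,m_j^2\}$.
> 4. If $j<d$, $m_j>8$ and $f(r)-\ell(r)\le2^{-j-5}\lambda_{j+1}\epsilon^2$, set $j\leftarrow j+1$, and then $\lambda\leftarrow\max\{\lambda_j,m_j^2\}$.
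> 5. Perform a run of length $m_j$ from $r$, and go to line 3.

Note that $m_0=n$. We use two ways of finding a flat run, both with non decreasing periods.

**Scheme $\mathrm S_d$.** For $S=1,2,4,\dots$, perform $\lceil S/n\rceil$ runs of length $n=\max\{8,\lceil S^{p_d-1}\rceil\}$. At the first flat run, call Algorithm 2 with parameter $d$.

**Scheme $\mathrm S_*$.** Start with $n=8$. After a run that is not flat, double $n$ if the preceding run had the same length and the current gain exceeds $1/e$ times the preceding gain. This is a variant of the doubling test of [1]. At the first flat run, call Algorithm 2 with $d=\lceil\log_3\ln n\rceil$.

Neither scheme uses $\mu$, $f^*$ or $\Delta$.

**Property 4.** *Let Assumption 1 hold and $\Delta\le\rho\epsilon^2$.*

1. *Scheme $\mathrm S_d$ decreases the period at most $d$ times and stops within $O(1+\rho^{1/p_d})$ steps.*
2. *If Assumption 2 holds with $\mu\le1$, scheme $\mathrm S_*$ decreases the period at most $\lceil\log_3\ln(8/\sqrt\mu)\rceil$ times and stops within $O\big(1+\mu^{-1/2}\ln(1+\sqrt{\mu\rho})\big)$ steps.*

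*Proof.* See Appendix F.

As discussed in the Introduction, optimal gradient rates are already available from methods other than restart FISTA. The point of the second claim is the number of decreases.

## VI. Complexity under Quadratic Functional Growth

Consider all problems, initial points and accuracies that satisfy Assumptions 1 and 2 and $\Delta\le\rho\epsilon^2$. Let $\mathcal N_d(\mu,\rho)$ be the smallest $N$ for which some restart scheme always has a step $k\le N$ of rank at most $d$ with $\min\{\|g(x_k)\|,\|g(y_k)\|\}\le\epsilon$. Let

$$\mathcal N^*(\mu,\rho)\doteq\mu^{-1/2}\ln(1+\sqrt{\mu\rho}).$$

**Property 5.** *There are absolute constants $c,C>0$ such that, for all $d\ge0$, $\mu\in(0,1/2]$ and $\rho\ge1$:*

1. *If $\rho\le\mu^{-p_d/2}$, then $c\rho^{1/p_d}\le\mathcal N_d\le C\rho^{1/p_d}$.*
2. *If $\rho\ge1/\mu$, then $c\,3^{-d}\mu^{-1/2}\ln\rho\le\mathcal N_d\le C\mu^{-1/2}\ln\rho$.*
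3. *In all cases $\mathcal N_d\ge c\,\mathcal N^*$. If $d\ge\log_3\ln(8/\sqrt\mu)$, then $\mathcal N_d\le C\mathcal N^*$.*
4. *If $\mathcal N_d\le K\mathcal N^*$ at $\rho=1/\mu$, then $d\ge\log_3\ln(1/\mu)-\log_3(K/c)$.*

*Proof.* See Appendix G.

Table I lists the first cases of claim 1. Non decreasing periods lose a factor $\rho^{1/6}$ with respect to the optimal order, and a single decrease reduces this loss to $\rho^{1/22}$.

**Table I.** Worst case order of the number of steps for $1\le\rho\le\mu^{-p_d/2}$.

| Decreases $d$ | $0$ | $1$ | $2$ | $3$ | limit |
|---|---|---|---|---|---|
| Steps | $\rho^{2/3}$ | $\rho^{6/11}$ | $\rho^{18/35}$ | $\rho^{54/107}$ | $\rho^{1/2}$ |

## VII. Conclusions

We have found the exact exponent $2-3^{-d}/2$ of fixed step restart FISTA with $d$ period decreases, for the gradient stopping criterion and before quadratic growth takes effect. For $\Delta/\epsilon^2\ge1/\mu$, the bound (1) has the right order for every fixed $d$. Guaranteeing the optimal order takes $\log_3\ln(1/\mu)$ decreases, up to an additive constant.

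For fixed $d$, our bounds do not match throughout the intermediate range $\mu^{-p_d/2}<\rho<1/\mu$. We also leave open whether the same exponents hold for the Lasso, or in a fixed dimension.

## Appendix

### A. Proof of Property 1

Let $x=y^+$, $\Psi_{\mathcal X}=\Psi+I(\cdot\in\mathcal X)$ and $\omega=\frac12\|\cdot\|^2-h$. The function $\omega$ is convex by (3), and it satisfies (3) because $h$ is convex. By [17, Theorem 2.1.5],

$$\omega(x)\ge\omega(y)+\langle\nabla\omega(y),x-y\rangle+\tfrac12\|\nabla\omega(x)-\nabla\omega(y)\|^2.$$

The points $x$ and $x^+$ are the images of $\nabla\omega(y)$ and $\nabla\omega(x)$ under the nonexpansive map $\operatorname{prox}_{\Psi_{\mathcal X}}$. The last norm is therefore at least $\|g(x)\|$, which gives

$$h(y)+\langle\nabla h(y),x-y\rangle\ge h(x)-\tfrac12\|g(y)\|^2+\tfrac12\|g(x)\|^2.$$

Since $g(y)-\nabla h(y)\in\partial\Psi_{\mathcal X}(x)$ and $h$ is convex,

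$$f(u)\ge\Psi_{\mathcal X}(x)+h(y)+\langle\nabla h(y),x-y\rangle+\langle g(y),u-x\rangle.$$

Combine the last two inequalities and use $x=y-g(y)$. ∎

### B. Elementary blocks

In Appendices B to D, a *block* is a proper closed convex function $F$ together with an initial point $x_0\in\operatorname{dom}F$. FISTA is applied to it with $y^+=\operatorname{prox}_F(y)$.

A block has *size* $(\Gamma,D)$ if

$$F(x)\ge F(x_0)-\min\{\sqrt\Gamma\,\|x-x_0\|,\,D\}\quad\text{for all }x.$$

Given a schedule, a block *covers* step $k$ if $\|g(y_k)\|\ge1$ and $\|g(x_k)\|\ge1$. In a sum of blocks in separate variables, the summands evolve independently and their sizes add. The sum covers every step that some summand covers.

We repeatedly use the following consequence of the definition of the proximal map.

**(M)** If $F'\le F$, and $F'=F$ at the point $\operatorname{prox}_{F'}(y)$, then $\operatorname{prox}_F(y)=\operatorname{prox}_{F'}(y)$.

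Let $\theta_0=0$ and $\theta_i=\beta_i\theta_{i-1}+1$. By (4) and induction, for $i\ge1$,

$$\max\{1,i/5\}\le\theta_i\le i,\qquad i^2/10\le\theta_1+\dots+\theta_i\le i^2.\tag{6}$$

For a step $k$ of age $i$, write $\beta(k)=\beta_i$ and $\theta(k)=\theta_i$. The *clock* is $\Lambda_k\doteq\theta(1)+\dots+\theta(k)$, with $\Lambda_0=0$. On a linear function with gradient $s$, the iterates are $x_k=x_0-\Lambda_ks$.

For $i\ge2$ we have $\theta_i-\theta_{i-1}\le1-\theta_{i-1}/i\le0.9$. Thus $\theta_i^2-\theta_{i-1}^2\le1.8\,\theta_i$, and this also holds for $i=1$. Summing over the current run,

$$\theta(k)^2\le1.8\,\Lambda_k.\tag{7}$$

**Property 6.** *Let $v_k=x_k-x_{k-1}$ and $v_0=0$. Under any schedule, the energy $\mathcal E_k\doteq F(x_k)+\frac12\|v_k\|^2$ is non increasing. If $F$ has size $(\Gamma,D)$, then*

$$0\le F(x_0)-F(x_k)\le\min\{10\,\Gamma\Lambda_k,\,D\}.$$

*Proof.* Since $\beta(k)v_{k-1}-v_k\in\partial F(x_k)$, we have

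$$F(x_{k-1})-F(x_k)\ge\|v_k\|^2-\beta(k)\langle v_{k-1},v_k\rangle.$$

By (4) and (6), it follows that

$$\mathcal E_{k-1}-\mathcal E_k\ge\frac{1-\beta(k)}2\|v_k\|^2\ge\frac{\|v_k\|^2}{10\,\theta(k)}.$$

Put $\delta=F(x_0)-F(x_k)$. Summing and applying the Cauchy–Schwarz inequality gives $\|x_k-x_0\|^2\le10\Lambda_k\delta$. Hence $\delta\ge0$ and $\delta^2\le\Gamma\|x_k-x_0\|^2\le10\Gamma\Lambda_k\delta$. ∎

We use two scalar blocks with initial point $0$:

$$B_{c,T}(u)\doteq-cu+I(u\le cT),\qquad W_{c,T}(u)\doteq-cu+\tfrac12(u-cT)_+^2.$$

The first is the usual worst case example for FISTA [18]. Both have size $c^2(1,T+1)$.

**Property 7.** *Let $c>0$ and $T\ge0$. Under any schedule:*

1. *The iterates of $B_{c,T}$ are $u_k=c\min\{\Lambda_k,T\}$. The block $B_{1,T}$ covers step $k$ if $\Lambda_k+1\le T$.*
2. *For $n\ge100$, the block $W_{50/n,T}$ covers step $k$ if $\Lambda_{k-1}\le T\le\Lambda_k-n/10$.*
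3. *For $m\ge1$, there is a block $E_m$ of size $(40,O(m))$, independent of the schedule, that covers all steps of the first run of age at most $m$.*

*Proof.* For $B_{c,T}$ we have $y^+=\min\{y+c,cT\}$. The iterates equal $c\Lambda_k$ until they reach $cT$. They then stay there, because the momentum is nonnegative. This gives the first claim.

For the second claim, let $c=50/n\le1/2$. The earlier iterates lie in the linear part, so $y_k+c=c\Lambda_k$. Put $\zeta=c(\Lambda_k-T)\ge5$. Then $x_k=cT+\zeta/2$, $g(y_k)=\zeta/2-c\ge1$ and $g(x_k)=\zeta/4-c/2\ge1$.

For the third claim, take the sum of $B_{1,10^4+1}$ and the blocks $W_{50/i,\,\theta_1+\dots+\theta_{i-1}}$ for the integers $100<i\le m$. Coverage follows from the first two claims and (6). The size follows from (6) and $1+\sum_{i>100}2500/i^2\le26$. ∎

### C. A block that is activated by a restart

**Property 8.** *There is an absolute constant $\eta>0$ with the following property. Let $H$ be a block of size $(40,D)$, let $n>0$ satisfy $n\le D\le\eta n^2$, and let $T\ge0$. Then there is a block $L=L(H,n,T)$ of size $O(D/n^2)\,(1,T+n^2)$ that behaves as follows.*

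*Suppose that a schedule contains a run of length in $[n,2n)$, which starts when the clock equals $T_0$, and that*

$$n^2/100\le T-T_0\le n^2/50.$$

*Then $L$ covers every later step that $H$ would cover if $H$ were started at the end of this run.*

*Proof.* We have $D\ge n\ge1/\eta$. By choosing $\eta$ small, we may assume that $n$, $D$ and $n/\sqrt D$ exceed any given absolute constant. We may also assume that $H$ starts at $0$ and that $H(0)=0$.

**Construction.** Fix $\kappa=20$, $\gamma=40^{-4}$ and $K=100(6400/\gamma)^2$. Let

$$\sigma=80KD,\qquad V=\sqrt{K\kappa\sigma},\qquad c=\frac V{2n},\qquad c'=\frac{\sqrt{50\kappa\sigma}}n,\qquad T'=T+\frac{n^2}{50}.$$

Then $\sigma/V=2\sqrt D$, so

$$\frac{4\kappa}\sigma\le\frac{V^2}{\sigma^2}\le\frac1{4n},\qquad\sigma\ge204V.\tag{8}$$

The variables are three scalars $a,b,u$, a vector $w=(w^1,w^2)\in\mathbb R^2$, and the variable $z$ of $H$. Initially $w=(0,\sigma/4)$ and all the others are zero. Put $\bar a=103cT+408cn$ and $\bar b=\bar a-3cT+\sigma$, and define

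$$\begin{aligned}
P&=-103c\,a-100c\,b+I(a\le\bar a)+I(b\le\bar b)+I(a-b-w^1\le3cT),\\
\psi(w)&=\kappa(\|w\|-\sigma/2)_++I(\|w\|\le\sigma),\\
\chi(u)&=B_{c',T'}(u)+c'^2T'.
\end{aligned}$$

We call the last constraint in $P$ the *contact*, and the circle $\|w\|=\sigma$ the *rim*. The block is $L=\max\{L_1,L_2\}$, where

$$L_1=P+2\psi(w)+\chi(u)-\kappa\sigma/2,\qquad L_2=P+\psi(w)+H(z).$$

At the initial point $\chi\ge\kappa\sigma$, so $L=L_1$ there. Since $L\ge L_1$, the block has size

$$\big((103^2+100^2)c^2+c'^2,\ \ 103c\bar a+100c\bar b+c'^2T'\big).$$

This is as claimed, because $c^2$ and $c'^2$ are $O(D/n^2)$ and $c\sigma=O(D^{3/2}/n)=O(D)$.

By (6), the given run ends at a clock value of at least $T_0+n^2/10\ge T'$. Its steps with $\Lambda_k\ge T$ have age at least $n/10$. For these steps,

$$n/50\le\theta(k)\le2n,\qquad\beta(k)\ge1/2.\tag{9}$$

Moreover, for ages $n/10\le i<i'<2n$,

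$$\prod_{j=i+1}^{i'}\beta_j\ge\prod_{j=i+1}^{i'}\frac{j-4}j\ge\Big(\frac{i-3}{i'}\Big)^4\ge\gamma.\tag{10}$$

In Stages 1 to 3 we compute the iterates of $L_1$ up to the end of the given run.

**Stage 1: the contact sets $w$ in motion.** Let $\xi=(1,-1,-1)$. Keep only the linear terms of $P$ and the contact. The component of $(a,b,w^1)$ along $\xi$ then follows $B_{\sqrt3c,T}$, and the orthogonal components follow a linear function. Thus $(a,b,w^1)_k=\varphi(\Lambda_k)$, where

$$\varphi(\Lambda)\doteq c\Lambda\,(103,100,0)-c(\Lambda-T)_+\,\xi.$$

The first coordinate of $\varphi$ reaches $\bar a$ at $\Lambda=T+4n$. For $\Lambda\le T+6n$, (8) shows that the second is at most $\bar b$ and that the third is at most $3V\le\sigma/4$. In particular $\psi=0$ in this range.

Let $k_1$ be the first step with $\Lambda_{k_1}>T+4n$. By (M), the formula gives the iterates of $L_1$ for $k<k_1$. By (9), $\Lambda_{k_1-2}>T$ and $\Lambda_{k_1}\le T+6n$.

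At step $k_1$ we also keep the constraint $a\le\bar a$. The step then projects $\varphi(\Lambda_{k_1})+c\xi$ onto the intersection of two half-spaces. Let $\zeta_0>0$ be the excess of the first coordinate of $\varphi(\Lambda_{k_1})$ over $\bar a$, and let $\zeta=\min\{c,\zeta_0/2\}$. The projection is

$$\varphi(\Lambda_{k_1})-(\zeta_0,\zeta,\zeta).$$

Indeed, the optimality conditions hold with multiplier $c-\zeta$ for the contact and $\zeta_0+\zeta$ for $a\le\bar a$. By (M), this is the iterate of $L_1$.

From now on let $v_k=w_k-w_{k-1}$. At step $k_1$ we have $a=\bar a$, the increment of $b$ is at least $100c\,\theta(k_1)$, and

$$\psi(w_{k_1})=0,\qquad v_{k_1}=(c\,\theta(k_1)-\zeta,\,0),\qquad V/200\le\|v_{k_1}\|\le V.\tag{11}$$

**Stage 2: the contact is released.** For $k>k_1$, drop the contact, so that the variables decouple.

- The variable $a$ stays at $\bar a$.
- The variable $b$ increases by at least $100c\,\theta(k)\ge V$ per step until it reaches $\bar b$, where it stays.
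- By (11) and the energy inequality for $2\psi$, we have $\|v_k\|\le V$.

Hence $a-b-w^1$ does not increase while $b<\bar b$. Once $b=\bar b$, the contact reads $w^1\ge-\sigma$, which always holds. By (M), dropping the contact does not change the iterates.

Since $\bar b-b_{k_1}\le204V+\sigma\le2\sigma$, the variable $b$ reaches $\bar b$ within $4\sqrt D+1$ steps.

**Stage 3: $w$ reaches the rim and stays on it.** For $k>k_1$, let $\tilde w_k=w_{k-1}+\beta(k)v_{k-1}$. The proximal map of $2\psi$ is radial, so $w_k=\alpha_k\tilde w_k$ with $\alpha_k\in(0,1]$. If $\|\tilde w_k\|\ge\sigma+2\kappa$, then $w_k$ is on the rim. Otherwise it is inside the rim and $\|\tilde w_k\|-\|w_k\|\le2\kappa$.

With $\delta_k=\|w_k\|^2-\|w_{k-1}\|^2$, we have the identity

$$\|\tilde w_k\|^2=\|w_{k-1}\|^2+\beta(k)\delta_{k-1}+\beta(k)(1+\beta(k))\|v_{k-1}\|^2.\tag{12}$$

Using (8), we bound $\alpha_k$ in three cases.

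- If $w_k$ is inside the rim, then $\alpha_k\ge1-4\kappa/\sigma\ge1-1/(4n)$. Here we use that $\alpha_k=1$ when $\|\tilde w_k\|\le\sigma/2$.
- If $w_k$, $w_{k-1}$ and $w_{k-2}$ are all on the rim, (12) gives $\|\tilde w_k\|^2\le\sigma^2+2V^2$. Hence $\alpha_k\ge1-V^2/\sigma^2\ge1-1/(4n)$.
- In the remaining case, $\alpha_k\ge\sigma/(\sigma+V)\ge1/2$.

We claim that, from step $k_1$ to the end of the run,

$$\|v_k\|^2\ge100\kappa\sigma.\tag{13}$$

Consider the angular momentum $J_k\doteq|\det(w_{k-1},w_k)|$. It satisfies

$$J_k=\alpha_k\beta(k)J_{k-1},\qquad J_k\le\sigma\|v_k\|,\qquad J_{k_1}\ge\sigma V/800.$$

Inequality (13) holds at $k_1$ by (11). Suppose it holds up to step $k-1$. For $k_1<k'\le k$, if $w_{k'-1}$ is on the rim, then $\delta_{k'-1}\ge0$, and (9) and (12) give

$$\|\tilde w_{k'}\|^2\ge\sigma^2+75\kappa\sigma\ge(\sigma+2\kappa)^2.$$

So $w$ does not leave the rim up to step $k$, and the third case occurs at most twice. The run has fewer than $2n$ steps, so the product of the factors $\alpha_{k'}$ is at least $1/8$. With (10), this gives $J_k\ge\gamma\sigma V/6400$. By the choice of $K$, (13) holds at step $k$. This proves the claim, and shows that $w$ stays on the rim once it gets there.

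While $w_k$ is inside the rim, $\|\tilde w_k\|^2-\|w_k\|^2\le8\kappa\sigma$. Then (12) and (13) give $\delta_k\ge\beta(k)\delta_{k-1}+\kappa\sigma$. Since $\delta_{k_1}\ge0$, (10) yields

$$\delta_{k_1+j}\ge\gamma\kappa\sigma j,\qquad\|w_{k_1+j}\|^2\ge\gamma\kappa\sigma j^2/2.$$

The rim is therefore reached within $\sqrt{8KD/\gamma}+1$ steps.

For small $\eta$, this number and the one in Stage 2 are at most $n/1000$. By (9), both $w$ and $b$ have then arrived by clock value $T+6n+n^2/500\le T+n^2/100$, which is before the run ends.

**Stage 4: $H$ is dormant until the restart.** Along the iterates of $L_1$ we have $z=0$ and $\chi(u_k)=c'^2(T'-\Lambda_k)_+$. Thus

$$L_1-L_2=\psi(w_k)+\chi(u_k)-\kappa\sigma/2.$$

If $\Lambda_k\le T+n^2/100$, then $\chi(u_k)\ge\kappa\sigma/2$. Otherwise $w_k$ is on the rim and $\psi(w_k)=\kappa\sigma/2$. In both cases $L_1\ge L_2$. By (M), these are the iterates of $L$ up to the end of the run. At that time $a=\bar a$, $b=\bar b$, $\chi(u)=0$, $\|w\|=\sigma$ and $z=0$.

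**Stage 5: $H$ is active after the restart.** Count steps and clock anew from this restart, and consider the iterates of $L_2$. The variables $a$, $b$ and $u$ do not move, and the contact holds automatically. The variable $z$ follows $H$, and $w$ follows $\psi$.

While $\kappa\Lambda_k\le\sigma/2$, the vector $w$ moves radially and $\psi(w_k)=\kappa\sigma/2-\kappa^2\Lambda_k$. Let $k'\ge1$ be the last such step. Since $\theta(k'+1)\le\theta(k')+1\le2\Lambda_{k'}$, we have $\kappa\Lambda_{k'}\ge\sigma/6$. By (7), the energy of $w$ at step $k'$ is at most

$$\kappa\sigma/2-\kappa^2\Lambda_{k'}/10\le\kappa\sigma/2-\kappa\sigma/60.$$

This bounds $\psi(w_k)$ at all later steps. Therefore, for every $k$,

$$\psi(w_k)-\kappa\sigma/2\le-\min\{400\Lambda_k,\,\sigma/3\}\le H(z_k),$$

where the second inequality follows from Property 6 and $\sigma\ge3D$. Hence $L_1\le L_2$ along these iterates, and by (M) they are the iterates of $L$.

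It follows that the $z$ component of $g(y_k)$ is the one produced by $H$. The argument holds for every continuation of the schedule, including one that restarts right after step $k$. The same is therefore true of $g(x_k)$. ∎

### D. Proof of Property 2

**Property 9.** *There is an absolute constant $M$ such that, for all $N\ge1$ and $d\ge0$, some block $F_d$ of size $(2,3MN^{p_d})$ covers, under every schedule, every step $k\le N$ of rank at most $d$.*

*Proof.* We use induction on $d$, with $M\ge100$ to be fixed. Let $\nu=MN^{p_d-1}\ge M\sqrt N$. A *scale* is a number $n\in\{\nu,2\nu,4\nu,\dots\}$ with $n\le N$. For each scale we choose a block $H_n$ of size $(40,D_n)$.

- If $d=0$, let $H_n=E_{2n}$, with $D_n=C_1n$ for an absolute constant $C_1\ge1$.
- If $d\ge1$, let $H_n=F_{d-1}$, with $D_n=3MN^{p_{d-1}}$. Since $3(p_d-1)=p_{d-1}+1$, we have $D_n=3\nu^3/(M^2N)$.

In both cases $n\le D_n\le\eta n^2$ when $M$ is large, because $M\le\nu\le n\le N$. Let $F_d$ be the sum, in separate variables, of the following blocks:

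- (a) $B_{1,N\nu+1}$;
- (b) $W_{50/n,T}$, for every scale $n$ and every multiple $T$ of $n/10$ in $[0,2nN]$;
- (c) $L(H_n,n,T)$, for every scale $n$ and every multiple $T$ of $n^2/100$ in $[0,2nN]$.

**Size.** At scale $n$, the blocks (b) have total size $O(N/n^2)\,(1,nN)$, and the blocks (c) have total size $O(D_nN/n^3)\,(1,nN)$. Both components decrease geometrically along the scales. The sum over all scales is therefore $O(M^{-2})\,(1,N\nu)$. Adding (a) gives a size of at most $(2,3N\nu)$ when $M$ is large. The choice of $M$ does not depend on $d$ or $N$.

**Coverage.** Let $k\le N$ be a step of run $q$, with age $i$ and rank at most $d$.

Call the step a *record* if $i\ge\nu$ and no earlier run is longer than $i$. For a record, take the scale with $n\le i<2n$. Then $\Lambda_k\le2nN$ and $\theta(k)\ge n/5$, so the interval $[\Lambda_{k-1},\Lambda_k-n/10]$ contains one of the values $T$ in (b). By Property 7, records are covered.

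Suppose that all earlier runs are shorter than $\nu$. If $i\ge\nu$, the step is a record. Otherwise $\Lambda_k\le N\nu$, and (a) covers it.

Suppose now that some earlier run has length at least $\nu$, and let $j_0$ be the first one. Let $j\le q-1$ be the largest index with $n_{j_0}\le n_{j_0+1}\le\dots\le n_j$. Take the scale with $n\le n_j<2n$. No run before run $j$ is longer than it, so the clock at its end is at most $2nN$. One of the blocks (c) thus satisfies the hypothesis of Property 8 for run $j$.

If $d=0$, then $j=q-1$. When $i\le2n$, the activated block $E_{2n}$ covers the step. When $i>2n$, the step is a record.

If $d\ge1$, consider the schedule that starts with run $j+1$. Either $j=q-1$, and the step has rank $0$ in this schedule, or $n_{j+1}<n_j$ is a counted decrease that has been removed. In both cases the rank is at most $d-1$, and the activated block $F_{d-1}$ covers the step. ∎

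It remains to obtain quadratic growth and smoothness. Let $F=F_d$, shifted so that $F(x_0)=0$, and let $D=3MN^{p_d}$. By Property 6, $-D\le F(x_k)\le0$.

We add a slowly converging quadratic, chosen by the classical Chebyshev argument (cf. [14]). Let $\bar s=1/(1+2\mu)$. Let $s_0,\dots,s_{N+1}$ be the extremal points of the Chebyshev polynomial $\mathcal T_{N+1}$ transplanted to $[\bar s/2,\bar s]$. Let $l_j$ be the value at $1$ of the Lagrange basis polynomial of the node $s_j$. The signs of the $l_j$ alternate, so

$$\Sigma\doteq\sum_j|l_j|=\mathcal T_{N+1}(1+8\mu)\le e^{4(N+1)\sqrt\mu}.$$

Let $Z(z)=\frac12\sum_j(1/s_j-1)(z^j)^2$, which satisfies $Z(z)\ge\mu\|z\|^2$. Choose $z_0$ so that the $j$-th term of $Z(z_0)$ equals $D\Sigma|l_j|$. Then $Z(z_0)=D\Sigma^2$.

The proximal map of $Z$ multiplies $z^j$ by $s_j$. Under any schedule we thus have $z_k^j=\pi_k(s_j)z_0^j$, where $\pi_k$ is a polynomial of degree at most $k$ with $\pi_k(1)=1$. For $k\le N+1$, the Cauchy–Schwarz inequality gives

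$$Z(z_k)=D\Sigma\sum_j|l_j|\,\pi_k(s_j)^2\ge D\Big(\sum_jl_j\pi_k(s_j)\Big)^2=D.$$

Define the closed convex function

$$\Phi(x,z)\doteq\max\{F(x)+Z(z),\,0\}+I(F(x)\le0).$$

Its minimum value is $0$. Under every schedule, it agrees with its minorant $F+Z$ at the first $N+1$ iterates of $F+Z$. By (M), $\Phi$ covers every step $k\le N$ of rank at most $d$.

Suppose $0<\Phi(x,z)<\infty$, and put $\delta=-F(x)\in[0,Z(z))$. With $z'=\sqrt{\delta/Z(z)}\,z$, the point $(x,z')$ is a minimizer, and

$$\mu\|z-z'\|^2\le\big(\sqrt{Z(z)}-\sqrt\delta\big)^2\le Z(z)-\delta=\Phi(x,z).$$

Thus $\Phi\ge\mu\operatorname{dist}^2(\cdot,\arg\min\Phi)$.

Finally, let $h(y)=\min_{y'}\{\Phi(y')+\frac12\|y'-y\|^2\}$ be the Moreau envelope of $\Phi$. It is convex, satisfies (3) with $R=I$, and has the same minimizers and minimum value as $\Phi$. Since $\mu\le1/2$,

$$h\ge\frac{\mu}{1+2\mu}\operatorname{dist}^2(\cdot,\arg\min\Phi)\ge\frac\mu2\operatorname{dist}^2(\cdot,\arg\min\Phi).$$

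Moreover, $y-\nabla h(y)=\operatorname{prox}_\Phi(y)$. FISTA applied to the unconstrained minimization of $h$ from $r_0=(x_0,z_0)$ therefore has the iterates and gradient mappings of the block $\Phi$. The first step is covered, so $\Delta>0$. Also,

$$\Delta\le\Phi(r_0)=D\Sigma^2\le3Me^6\,e^{8N\sqrt\mu}N^{p_d}.$$

This proves Property 2 with $C_0=3Me^6$. ∎

### E. Proof of Property 3

**First claim.** Let $\phi=\frac1{2A_n}\sum_{i=2}^nA_i$. From $i/2\le t_i\le i$ we get $n^2/4\le A_n\le n^2$ and $n/24\le\phi\le n/2$. Summing $A_i^2-A_{i-1}^2=2t_iA_{i-1}+A_i$ gives $\tau=A_n/2-\phi$. The claim follows because $n\ge8$.

For the other claims, we apply the usual FISTA argument [3] to $f$ minus a linear function, with a moving comparison point. Fix a vector $s$, and let a tilde denote subtraction of $\langle s,\cdot\rangle$. Write $g_i=g(y_i)$. Since $x_i=y_i-g_i$,

$$\tilde\ell_i(u)=\tilde f(x_i)+\langle g_i-s,u-y_i\rangle+\tfrac12\|g_i-s\|^2+\tfrac12\big(\|g(x_i)\|^2-\|s\|^2\big).\tag{14}$$

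Let $z_i=x_{i-1}+t_i(x_i-x_{i-1})$. Then $z_1=x_1$ and, for $i\ge2$,

$$A_iy_i=A_{i-1}x_{i-1}+t_iz_{i-1},\qquad z_i=z_{i-1}-t_ig_i.$$

Put $u_i=x_1-A_is$ and $\xi_i=u_i-z_i$, so that $\xi_1=0$ and $\xi_i=\xi_{i-1}+t_i(g_i-s)$. Using $\ell_i\le f$ at $x_{i-1}$, and then (14),

$$A_{i-1}\tilde f(x_{i-1})+t_i\tilde\ell_i(u_{i-1})\ge A_i\tilde f(x_i)+\tfrac12\|\xi_i\|^2-\tfrac12\|\xi_{i-1}\|^2+\tfrac{A_i}2(\epsilon^2-\|s\|^2).$$

Summing over $i=2,\dots,n$ gives

$$\tilde f(x_n)+\frac{\|\xi_n\|^2}{2A_n}+\phi\,(\epsilon^2-\|s\|^2)\le\frac1{A_n}\sum_{i=2}^nt_i\tilde\ell_i(u_{i-1}).\tag{15}$$

**Second claim.** For $s=0$ we have $\xi_n=A_n\nabla\bar\ell$, and (15) gives

$$f(x_1)-\bar\ell(x_1)+\tfrac{A_n}2\|\nabla\bar\ell\|^2\le f(x_1)-f(x_n).$$

Divide by $A_n$ and use $n^2/4\le A_n\le n^2$.

**Third claim.** The hypothesis implies $\|\nabla\ell\|\le\epsilon$. Equation (14) with $i=1$, $u=x_0$ and $s=\nabla\ell$ then shows that $(f-\ell)(x_1)\le(f-\ell)(x_0)$. We may therefore assume $x=x_1$.

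Now take $s=\nabla\ell'$. The point $u_{i-1}$ is a convex combination of $x_1$ and $x_1-\lambda s$, with weight $A_{i-1}/\lambda$ on the latter. Since $\ell_i(x_1)\le f(x_1)$, the right side of (15) is at most

$$\Big(1-\frac\tau\lambda\Big)f(x_1)+\frac\tau\lambda\hat\ell(x_1)-\langle s,x_1\rangle-\tau\langle\nabla\hat\ell-s,s\rangle.$$

Subtract the constant $\ell'-\langle s,\cdot\rangle$ from both sides, and use $\tau(\nabla\hat\ell-s)=(\lambda-\tau)(s-\nabla\ell)$. This gives

$$(f-\ell')(x_n)+\phi\,(\epsilon^2-\|s\|^2)\le(\lambda-\tau)\Big(\frac{(f-\ell)(x_1)}\lambda+\langle\nabla\ell-s,s\rangle\Big).$$

Since $\langle\nabla\ell-s,s\rangle\le\frac12\|\nabla\ell\|^2-\frac12\|s\|^2$, we obtain

$$Q_{\lambda-\tau}(x_n,\ell')+\frac{\phi}{\lambda-\tau}(\epsilon^2-\|s\|^2)\le Q_\lambda(x_1,\ell).$$

Here $\phi/(\lambda-\tau)\le1/n\le1/8$. The left side is thus at least $\frac38\|s\|^2$, which forces $\|s\|^2\le\epsilon^2/2$. The claim follows from $\phi\ge n/24$. ∎

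### F. Proof of Property 4

We first show that Algorithm 2 stops within $O(N)$ steps, with $N$ as in its first line.

Let $Q$ be the value of $Q_\lambda$ at the current point and minorant. By Property 3, $Q\le\epsilon^2/16$ at the point $x_1$ of the flat run. As long as $Q\le\epsilon^2/8$, a completed run followed by line 3 does not increase $Q$. Leaving level $j$ in line 4 increases $Q$ by at most $2^{-j-5}\epsilon^2$. These increments sum to at most $\epsilon^2/16$, so $0\le Q\le\epsilon^2/8$ throughout.

Fix a level $j$. Since $\tau\ge m_j^2/16$, at most $16\lambda_j/m_j^2$ runs start with $\lambda>m_j^2$. They take at most $2^{4-j}N$ steps.

Consider a completed run that starts with $\lambda=m_j^2$, and let $\delta=f(r)-\ell(r)$ after line 3. By Property 3 and $\frac1{\lambda-\tau}-\frac1\lambda\ge\frac\tau{\lambda^2}$, it reduces $Q$ by at least

$$\frac{\delta}{16m_j^2}+\frac{\epsilon^2}{48m_j}.\tag{16}$$

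If $j=d$ or $m_j=8$, the level is the last one. The second term of (16) allows at most $6m_j$ such completed runs. Since $m_j\le\max\{8,\lceil\sqrt N\rceil\}$, the scheme stops after $O(N)$ further steps.

Otherwise, every such run except the last one of the level has $\delta>2^{-j-5}\lambda_{j+1}\epsilon^2$. By the first term of (16), these runs take at most $m_j+2^{j+6}m_j^3/\lambda_{j+1}$ steps. With $a=3^{j-d}/2$, we have

$$m_j\le2\cdot4^{-j}N^{1-a},\qquad\lambda_{j+1}\ge8^{-j-1}N^{2-3a}.$$

Their cost is therefore $O(4^{-j}N)$. Summing over the levels gives $O(N)$.

**First claim.** Every run satisfies $f(x_1)\le f(x_0)$, so the gains of the runs before the first flat one sum to at most $\Delta$. If stage $S$ is completed without a flat run, then

$$\Delta\ge Sn\epsilon^2/64\ge S^{p_d}\epsilon^2/64.$$

The last stage thus has $S\le\max\{1,32\rho^{1/p_d}\}$. Since $n\le8S^{p_d-1}$, each stage takes at most $9S$ steps, and Algorithm 2 is called with $N\le64S$. The claim follows.

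**Second claim.** If $\mu n^2\ge4(e+1)$, then by (5) the gap left by a run is at most $1/e$ times its gain, so $n$ is not doubled. Hence every period is at most $8/\sqrt\mu$, which gives the bound on the number of decreases.

A run that is not flat has gain in $(n^2\epsilon^2/64,\Delta]$. Its length is therefore at most $\bar n\doteq8\min\{\sqrt\rho,\mu^{-1/2}\}$. Among such runs of equal length, each gain after the first, except possibly the last, is at most $1/e$ times the preceding one. There are thus at most $2+\ln(64\rho/n^2)$ of them. Summing over the powers of two $n\le\bar n$, their total length is

$$O\big(\bar n\,(1+\ln\max\{1,\mu\rho\})\big)=O\big(\mu^{-1/2}\ln(1+\sqrt{\mu\rho})\big).$$

The next run is flat or interrupted, and has length $n\le\max\{8,2\bar n\}$. Since $3^{-d}\le1/\ln n$, Algorithm 2 has $N\le n^{1+3^{-d}}\le en$. ∎

### G. Proof of Property 5

The upper bounds in claims 1 and 3 follow from Property 4. For the upper bound in claim 2, use the constant period $\lceil2e/\sqrt\mu\rceil$, as in [6]. By (5), each run divides the gap by at least $e^2$, and $\|g(r)\|^2\le2(f(r)-f^*)$.

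For the lower bounds, let $N=\mathcal N_d(\mu,\rho)$ and $x=N\sqrt\mu$. Apply the definition of $\mathcal N_d$ to the problem of Property 2, with $\epsilon^2=\Delta/\rho$. This gives

$$C_0\,e^{8x}N^{p_d}\ge\rho.\tag{17}$$

In claim 1, either $x\ge1$, and then $N\ge\mu^{-1/2}\ge\rho^{1/p_d}$, or (17) gives $N^{p_d}\ge\rho/(C_0e^8)$.

For the other claims we use the following fact. If $C_0\ge1$, $p\in[1,2]$ and $C_0e^{8x}x^p\ge Y\ge0$, then $x\ge c'\ln(1+Y)$, where $c'>0$ depends only on $C_0$. Indeed, $Y\le C_0e^8x$ when $x\le1$, and $1+Y\le(1+C_0)e^{10x}$ when $x\ge1$.

If $\rho\ge1/\mu$, then (17) gives $C_0e^{8x}x^{p_d}\ge\rho\mu^{p_d/2}\ge\rho^{3^{-d}/4}$. This proves claim 2.

Since $p_d\le2$, (17) also gives $C_0e^{8x}x^2\ge\mu\rho$, and hence $C_0e^{8x}x\ge\sqrt{\mu\rho}$. This proves claim 3.

Finally, $\mathcal N^*\le\mu^{-1/2}$ at $\rho=1/\mu$. Claim 2 then gives $c\,3^{-d}\ln(1/\mu)\le K$, which is claim 4. ∎
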